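# Estimating Social Effects without the Network Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized network can instrument an endogenous one in the linear-in-means model if assigned peers have no effect of their own. This paper studies what is lost when that exclusion restriction is dropped and link formation is left unmodeled. We consider $n$ independent groups of bounded size, i.i.d. agents, and a bounded covariate with density bounded below on $[0,1]$. The errors have bounded densities and $L^k$ norms at most $M_k$, where $M_k$ grows regularly. In every design, no estimator of the contextual effects converges uniformly faster than $r_n=(\sum_{k\le\lceil\log n\rceil}1/M_k)^{-1}$. Suppose that agents with assigned peers remain isolated with probability bounded away from zero and one. Then $r_n$ is attained in two cases: the endogenous effects are known, or the design includes pairs and singletons and the endogenous effect of chosen peers is nonnegative. In these cases the parameters are identified without exclusion exactly when Carleman's series $\sum_k1/M_k$ diverges. The minimax rate is $1/\log n$ for bounded errors, $1/\sqrt{\log n}$ for sub-Gaussian errors, and $1/\log\log n$ for sub-exponential errors.

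## 1 Introduction

Schools and firms often assign peers at random, after which people decide with whom they will actually work (Carrell, Sacerdote and West, 2013). The researcher then sees an assigned network $\mathbf W_0$ and a chosen network $\mathbf W$. A linear-in-means model (Manski, 1993; Bramoullé, Djebbari and Fortin, 2009) in which both may matter is

$$
\mathbf y=\beta\mathbf W\mathbf y+\lambda\mathbf W_0\mathbf y+\delta\mathbf W\mathbf x+\kappa\mathbf W_0\mathbf x+\boldsymbol\varepsilon. \tag{1.1}
$$

Here $\beta$ and $\lambda$ are endogenous effects, and $\delta$ and $\kappa$ are contextual effects. The error $\varepsilon_i$ includes the intercept and any effect of the agent's own covariate $x_i$.

Chan, Estrada, Huynh, Jacho-Chávez, Lam and Sánchez-Aragón (2026) impose the *network exclusion restriction* $\lambda=\kappa=0$. Under relevance and weak-dependence conditions, they obtain a root-$n$ GMM estimator from the instruments $\mathbf W_0^p\mathbf x$, with no model of how $\mathbf W$ is formed. The restriction is substantive, since a seatmate can help or distract a student without becoming a study partner. They check it by a regression and note that it could be relaxed with prior information, as in Conley, Hansen and Rossi (2012). We ask how much of their result survives if it is removed altogether.

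Our setting has $n$ independent groups of bounded size, a bounded continuous covariate, and errors with $L^k$ norms at most $M_k$. The first result is a lower bound that holds in every design. The effects $\delta$ and $\kappa$ cannot be estimated uniformly faster than

$$
r_n=\Bigg(\sum_{k=1}^{\lceil\log n\rceil}\frac1{M_k}\Bigg)^{-1}, \tag{1.2}
$$

and violations of exclusion below a constant multiple of $r_n$ cannot be detected uniformly. This rate is at best $1/\log n$.

The second result is that the bound can be attained. Suppose that an agent with assigned peers forms no link with probability bounded away from zero and one. Suppose also that either $(\beta,\lambda)$ is known, or $\beta\ge0$ and some groups are pairs and some are singletons. Under the regularity conditions of Section 3, $r_n$ is then the minimax rate. All four effects are point identified if and only if $\sum_k1/M_k=\infty$. Links may depend on errors and outcomes in any way, and the first stage may be exactly linear. The reason is that having a link is a binary event, so it drops out of the characteristic function of a residual at suitable frequencies.

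The third result concerns the endogenous effects. With pairs, singletons and $\beta\ge0$, they are estimable at a polynomial rate even when the contextual effects are not identified. A logarithmic lower bound returns if the sign restriction is dropped or if all groups are pairs.

Other treatments of endogenous networks restrict link formation (Goldsmith-Pinkham and Imbens, 2013; Johnsson and Moon, 2021; Jochmans, 2023) or use an excluded network as an instrument (Gao, 2024). The lower bounds of Hayes and Levin (2024) arise from growing degrees, whereas degrees are bounded here. Outside networks, exclusion restrictions have been replaced by a nonlinear first stage (Escanciano, Jacho-Chávez and Lewbel, 2016), heteroskedasticity with covariance restrictions (Lewbel, 2012), or conditions on selection at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). Honoré and Hu (2020) obtain bounds in selection models without exclusion. We use none of these conditions.

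Light tails are known to substitute for large support in random coefficient models (Masten, 2018; Gaillac and Gautier, 2022). They also produce logarithmic rates in deconvolution with unknown noise (Gassiat, Le Corff and Lehéricy, 2022). Our analytic tools are classical. The upper bound uses Bang's (1953) argument for quasi-analytic functions, and the lower bound uses products in the style of Ingham (1934). To our knowledge, the identification result and the rate (1.2) are new.

Section 2 fixes notation. Section 3 presents the model and the identification result. Section 4 gives the lower and upper bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

A *group* has $m\le\bar m$ agents, and no link crosses groups. A network on a group is a simple undirected graph, represented by its row-normalized adjacency matrix. An isolated agent has a zero row. Thus

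$$
D_i=\sum_jw_{ij}\in\{0,1\}
$$

indicates whether agent $i$ has a chosen peer.

The *design* is the distribution of $(m,\mathbf W_0)$. We assume throughout that $\Pr(\mathbf W_0\ne\mathbf 0)>0$. A *singleton* is a group of size one. A *pair* is a group of two agents who are assigned to each other. The sample consists of $n$ independent draws of $(\mathbf W_0,\mathbf W,\mathbf x,\mathbf y)$.

**Definition 2.1 (Moment Profile).** A moment profile is a sequence $1\le M_1\le M_2\le\cdots$ with $\Lambda=\sup_kM_{2k}/M_k<\infty$. Its Carleman sums are $S(K)=\sum_{k\le K}1/M_k$ for $K\in\mathbb N\cup\{\infty\}$.

Hence $r_n=1/S(\lceil\log n\rceil)$. We have $S(K)\le K$, and $S(K)/K$ is nonincreasing. Multiplying $K$ by a constant therefore changes $S(K)$ by a bounded factor.

We fix the design, the covariate distribution, a moment profile, and a number $\eta\in(0,1/3]$. Positive constants $c,C$ depend only on these unless stated otherwise, and may change between lines.

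Total variation distance is written $\mathrm{TV}$. For two distributions of a group's data, $d_{BL}(P,P')$ is the supremum of $|\mathbb E_P\psi-\mathbb E_{P'}\psi|$ over functions with $|\psi|\le1$ that are 1-Lipschitz in $(\mathbf x,\mathbf y)$ for each value of $(\mathbf W_0,\mathbf W)$.

## 3 Peer Effects Model and Identification

A *structure* consists of a parameter $\boldsymbol\theta=(\beta,\lambda,\delta,\kappa)$, a distribution $F$ of agent types $(x_i,\varepsilon_i)$, and a link formation rule.

**Assumption 1 (Random Assignment).** Given $\mathbf W_0$, the types in a group are i.i.d. with distribution $F$. The covariate takes values in $[-1,1]$ and has a density that is bounded away from zero on $[0,1]$.

The independence condition is what random assignment from a large population delivers. It allows $\varepsilon_i$ to depend on $x_i$. Across agents it is stronger than the zero-correlation condition of Chan et al. (2026), which makes our lower bounds stronger. Our identification argument uses the full independence.

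**Assumption 2 (Linear Model).** Equation (1.1) holds with $|\beta|+|\lambda|\le1-\eta$ and $|\delta|,|\kappa|\le1/\eta$.

The outcomes are then uniquely determined by the networks and types, and $\|\mathbf y\|_\infty\le C(1+\|\boldsymbol\varepsilon\|_\infty)$. As in the theoretical model of Chan et al., isolated agents have no separate intercept.

**Assumption 3 (Partial Take-Up).** The conditional distribution of $\mathbf W$ given $(\mathbf W_0,\mathbf x,\boldsymbol\varepsilon)$ is arbitrary, except that every agent $i$ with an assigned peer satisfies

$$
\eta\le\Pr(D_i=1\mid\mathbf x,\mathbf W_0)\le1-\eta .
$$

The probability is not conditional on the errors. Links may be deterministic functions of types, may be determined jointly with outcomes, and may join group members who were not assigned to each other. Some condition of this kind is needed, since $\mathbf W=\mathbf W_0$ would reveal only $\beta+\lambda$ and $\delta+\kappa$. Isolation is common in the application of Chan et al., where 103 of 868 students have no study partner.

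**Assumption 4 (Error Moments).** Given $x_i$, the error has a density bounded by $1/\eta$, and $\mathbb E[|\varepsilon_i|^k\mid x_i]\le M_k^k$ for all $k\ge1$.

The lower bounds use only structures that satisfy Assumptions 1–4. The positive results need one more condition.

**Assumption 5 (Endogenous Effects).** One of the following is maintained for all structures.

(i) The value of $(\beta,\lambda)$ is known.

(ii) The design gives positive probability both to singletons and to pairs, and $\beta\ge0$.

Case (i) includes the purely contextual model and allows any design. In case (ii) all four parameters are unknown, and the groups other than pairs and singletons may have any assigned networks.

**Theorem 1 (Identification).** *Consider the structures satisfying Assumptions 1–5. The distribution of the data determines $\boldsymbol\theta$ throughout this class if and only if $\sum_k1/M_k=\infty$. Under Assumption 5(ii), it determines $(\beta,\lambda)$ for every moment profile.*

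To see the mechanism, suppose that $(\beta,\lambda)$ is known and that a candidate for $(\delta,\kappa)$ is wrong by $(\Delta\delta,\Delta\kappa)$. Take an agent $i$ with an assigned peer, and suppose that all other group members have covariate $t$. The candidate residual is

$$
\varepsilon_i+(\Delta\kappa+\Delta\delta\,D_i)\,t .
$$

For the candidate to fit the data, the distribution of this residual must not depend on $t$. It must therefore equal the distribution of $\varepsilon_i$, whose characteristic function we denote by $\varphi$. Equality of means gives $\Delta\kappa=-\rho\,\Delta\delta$, where $\rho$ is the probability that $D_i=1$.

At the frequency $\omega=2\pi/(t\,\Delta\delta)$, the endogenous term disappears because $e^{2\pi\mathrm iD_i}=1$. Equality of characteristic functions then reads

$$
\varphi(\omega)e^{-2\pi\mathrm i\rho}=\varphi(\omega).
$$

Since $0<\rho<1$, this forces $\varphi(\omega)=0$. As $t$ ranges over $(0,1]$, $\varphi$ must vanish on a half-line, which Carleman's condition rules out.

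For the endogenous effects, take a pair with $x_1=x_2=0$. Write $D=D_1=D_2$ and $b_D=\lambda+\beta D$. Then

$$
\log|y_1\pm y_2|=\log|\varepsilon_1\pm\varepsilon_2|-\log(1\mp b_D). \tag{3.1}
$$

The expectation of the right side does not involve the dependence between $D$ and the errors, and singletons reveal the error distribution. This gives two equations in $(b_0,b_1)$, which have at most one solution with $b_0\le b_1$. The comparison resembles the variance contrasts of Graham (2008). Taking logarithms makes it immune to selection.

## 4 Estimation

We begin with the lower bound.

**Theorem 2 (Lower Bound).** *Fix any design and any $\boldsymbol\theta$ satisfying Assumption 2 with $|\delta|,|\kappa|\le1/\eta-1$. There is $c>0$ such that, for all large $n$, two structures satisfying Assumptions 1–4 have parameters*

$$
(\beta,\lambda,\delta,\kappa)\qquad\text{and}\qquad(\beta,\lambda,\delta-2cr_n,\kappa+cr_n),
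$$

*and their samples of $n$ groups are within $1/n$ in total variation. The two structures share the same $F$. In both, $\mathbf W=D\mathbf W_0$ for a binary $D$ with $\Pr(D=1\mid\mathbf W_0,\mathbf x,\boldsymbol\varepsilon)\in[1/3,2/3]$.*

The bound thus holds even when $F$, $\beta$ and $\lambda$ are revealed to the researcher. It is not caused by weak instruments either. When $\lambda=\kappa=0$, the proof shows that the first structure satisfies, up to terms that vanish with $n$,

$$
\mathbb E[\mathbf W\mathbf x\mid\mathbf x,\mathbf W_0]=\tfrac12\mathbf W_0\mathbf x,\qquad
\mathbb E[\mathbf W\mathbf y\mid\mathbf x,\mathbf W_0]=\tfrac12\big(\delta-\tfrac12cr_n\big)\mathbf W_0^2(\mathbf I-\beta\mathbf W_0)^{-1}\mathbf x. \tag{4.1}
$$

For $\delta\ne0$ and small $c$, these are nonzero multiples of the first stages under $\mathbf W=\mathbf W_0$. The relevance condition of Chan et al. therefore holds for large $n$ whenever it holds under full take-up.

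For the upper bound we use minimum distance. Let $P_n$ be the empirical distribution of the groups. List countably many structures satisfying Assumptions 1–5 whose data distributions are $d_{BL}$-dense in that class. Let $\widehat{\boldsymbol\theta}$ be the parameter of the first structure whose distance from $P_n$ is within $1/n$ of the infimum.

**Theorem 3 (Minimax Rate).** *Let the suprema range over the structures satisfying Assumptions 1–5, and the infimum over all estimators. For all large $n$,*

$$
c\,r_n\le\inf_{\widetilde\delta}\sup\mathbb E|\widetilde\delta-\delta|\le\sup\mathbb E|\widehat\delta-\delta|\le C\,r_n,
$$

*and the same holds for $\kappa$. Moreover, under every such structure, with probability at least $1-Cn^{-c}$,*

$$
|\widehat\delta-\delta|+|\widehat\kappa-\kappa|\le Cr_n,\qquad|\widehat\beta-\beta|+|\widehat\lambda-\lambda|\le Cn^{-c}. \tag{4.2}
$$

The estimator serves to show that Theorem 2 is sharp. We do not propose it as a computational procedure, and the exponent $c$ in (4.2) is not optimized.

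### 4.1 Precision and Tails

Under Assumptions 1–5, Theorems 1 and 3 give the following rates for the contextual effects.

| Errors | $M_k$ | Minimax rate |
|---|---|---|
| Bounded | $M$ | $1/\log n$ |
| Sub-Gaussian | $M\sqrt k$ | $1/\sqrt{\log n}$ |
| Weibull-type tails of order $p>1$ | $Mk^{1/p}$ | $(\log n)^{-(1-1/p)}$ |
| Sub-exponential | $Mk$ | $1/\log\log n$ |
| Weibull-type tails of order $p<1$ | $Mk^{1/p}$ | not identified |

### 4.2 Testing the Exclusion Restriction

Take $\lambda=\kappa=0$ in Theorem 2. Any test of exclusion that has level $\alpha$ under Assumptions 1–4 has power at most $\alpha+1/n$ against some structure with $\kappa=cr_n$.

Conversely, under Assumptions 1–5, consider the test that rejects $\kappa=0$ when $|\widehat\kappa|>Cr_n$, with $C$ from (4.2). Its size tends to zero, and its power tends to one uniformly over $|\kappa|>2Cr_n$.

### 4.3 Endogenous Effects

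The polynomial rate for $\beta$ in (4.2) depends on both the sign restriction and the singletons.

**Theorem 4 (Lower Bounds for Endogenous Effects).** *In each case below, for some $c>0$ and all large $n$, there are two structures satisfying Assumptions 1–4 whose samples are within $1/n$ in total variation. Both have $|\varepsilon_i|\le1$ and $\delta=\kappa=0$. Write $\tau=c/\log n$.*

*(a) In any design, their values of $(\beta,\lambda)$ can be $(\tau,0)$ and $(-\tau,\tau)$.*

*(b) If all groups are pairs, then for any $\beta\in(0,1-\eta)$ their values can be $(\beta,0)$ and $(\beta',\lambda')$ with $\beta'\ge\beta+\tau$. Here $c$ depends on $\beta$.*

In the first structure of part (a), assigned peers influence each other only if they form links. In the second, they do so only if they form none. Telling these apart takes at least $e^{c/\tau}$ groups.

## 5 Conclusion

Under Assumptions 1–5 and Carleman's condition, random assignment identifies the effects of both assigned and chosen peers without the network exclusion restriction. The restriction is nevertheless indispensable for precision. Without it, the contextual effects cannot be estimated uniformly faster than $1/\log n$ in any design with bounded groups. A uniformly valid root-$n$ method must replace it with some other substantive assumption.

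We have not settled whether $(\beta,\lambda)$ is identified under unrestricted link formation in designs that contain only larger groups. Theorems 2 and 4(a) apply to those designs, but our matching upper bound for them requires $(\beta,\lambda)$ to be known.

## Appendix A: Proofs of Main Results

The lemmas used here are proved in Appendix B.

**Proof of Theorem 1.** If two structures have the same data distribution, Lemma B.2 applies for every small $\zeta$. Letting $\zeta\to0$ shows that they share $(\beta,\lambda)$, and also $(\delta,\kappa)$ if $S(\infty)=\infty$.

Suppose that $S(\infty)<\infty$. Let the errors be independent of the covariates, with the density $f$ of Lemma B.3 for $K=\infty$. This satisfies Assumption 4. Let $\mathbf W=D\mathbf W_0$. Take an admissible $\boldsymbol\theta$ with $|\delta|,|\kappa|\le1/\eta-1$, and let $\boldsymbol\theta'=\boldsymbol\theta+\tau(0,0,-2,1)$ with $0<\tau\le1/2$. The residuals at the two parameter values are related by

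$$
\boldsymbol\varepsilon'=\boldsymbol\varepsilon+(2D-1)\mathbf v,\qquad\mathbf v=\tau\mathbf W_0\mathbf x,\qquad\|\mathbf v\|_1\le\bar m\tau. \tag{A.1}
$$

Lemma B.4 therefore applies, with $B$ the translation by $\mathbf v$. If $\Omega\bar m\tau\le1/4$, Lemma B.5(a) gives link probabilities in $[1/3,2/3]$ under which the two data distributions coincide. These probabilities are continuous in $(\mathbf x,\boldsymbol\varepsilon)$ and satisfy Assumption 3. ∎

**Proof of Theorem 2.** Let $K=\lceil3\log n\rceil$, and take $f$ and $\bar f$ from Lemma B.3. Then $\Omega\le CS(K)\le C/r_n$. For small $c$, the value $\tau=cr_n$ satisfies $\tau\le1/2$ and $\Omega\bar m\tau\le1/4$. The construction around (A.1) gives two link formation rules under which the data distributions coincide when the errors have density $f$.

Keep these rules and replace $f$ by $\bar f$. Both structures now satisfy Assumptions 1–4. Each group's data distribution moves by at most $\bar me^{-K}$ in total variation. The two samples are therefore within $2n\bar me^{-K}$, which is at most $1/n$ for large $n$.

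To verify (4.1), let $\nu=q\mu$ as in Lemma B.5(a). Integrating the identity $\nu+T\nu=\mu$ against $1$ and $\boldsymbol\varepsilon$ gives

$$
\mathbb E[D\mid\mathbf x,\mathbf W_0]=\tfrac12,\qquad\mathbb E[D\boldsymbol\varepsilon\mid\mathbf x,\mathbf W_0]=-\tfrac14\mathbf v .
$$

Substitute these into $\mathbf W\mathbf x=D\mathbf W_0\mathbf x$ and $\mathbf W\mathbf y=D\mathbf W_0(\mathbf I-\beta\mathbf W_0)^{-1}(\delta\mathbf W_0\mathbf x+\boldsymbol\varepsilon)$. Passing to $\bar f$ changes the expectations by $O(e^{-K/2})$, by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** The two structures in Theorem 2 share $(\beta,\lambda)$, so they can be chosen to satisfy Assumption 5. For any estimator, the sum of its two risks for $\delta$ is at least $|\delta-\delta'|(1-\mathrm{TV})$. The same holds for $\kappa$. This proves the lower bounds.

For the upper bound, partition $\{\|(\mathbf x,\mathbf y)\|_\infty\le R\}$ into cubes of side at most $1/R$, separately for each of the finitely many values of $(\mathbf W_0,\mathbf W)$. This takes at most $CR^{4\bar m}$ cells, and the complement has probability at most $C/R$. Hence

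$$
\mathbb E\,d_{BL}(P_n,P)\le C\big(R^{-1}+R^{2\bar m}n^{-1/2}\big).
$$

Take $R=n^{1/(4\bar m+2)}$. By Markov's inequality, $d_{BL}(P_n,P)\le n^{-c}$ with probability at least $1-Cn^{-c}$. On this event the selected distribution is within $2n^{-c}+1/n$ of $P$, and Lemma B.2 gives (4.2). The risk bounds follow because the parameters are bounded and $r_n\ge1/\lceil\log n\rceil$. ∎

**Proof of Theorem 4.** Let $K=\lceil3\log n\rceil$. Take $f$ and $\bar f$ from Lemma B.3 for the profile $M_k\equiv1$, with errors independent of covariates. Let $\mathbf W=D\mathbf W_0$. We use the notation of Lemma B.4.

For (a), $R_0=R_1'=\mathbf I$ and $R_1=R_0'=\mathbf I-\tau\mathbf W_0$. The lemma applies with $B=(\mathbf I-\tau\mathbf W_0)^{-1}$.

For (b), let $b_0'<b_1'$ be the roots of $z^2-(1-\tau)\beta z-\tau$. Set $\lambda'=b_0'$ and $\beta'=b_1'-b_0'$. Then $\lambda'=O(\tau)$ and $\beta'=\beta+O(\tau)$, so Assumption 2 holds for small $\tau$. Also

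$$
\beta'^2=(1-\tau)^2\beta^2+4\tau\ge\beta^2+2\tau,
$$

which gives $\beta'\ge\beta+\tau$. In the second structure, multiply the errors by $\sigma=\sqrt{1-\tau}$. The maps from outcomes to unscaled errors are

$$
R_0=\mathbf I,\qquad R_1=\mathbf I-\beta\mathbf W_0,\qquad R_d'=\sigma^{-1}(\mathbf I-b_d'\mathbf W_0).
$$

They commute, and $\mathbf W_0^2=\mathbf I$ gives $R_0'R_1'=R_0R_1$. The lemma therefore applies with $B=R_1'R_1^{-1}$.

In both cases $\|B-\mathbf I\|_\infty=O(\tau)$, so Lemma B.5(b) applies if $c$ is small. After replacing $f$ by $\bar f$, both structures satisfy Assumptions 1–4. Their samples are within $n(4\bar m+1)e^{-K}$, which is at most $1/n$ for large $n$. ∎

## Appendix B: Auxiliary Results

The first lemma is a quantitative form of Carleman's condition. Its second step is Bang's (1953) argument; see also Nazarov, Sodin and Volberg (2004).

**Lemma B.1 (Small Characteristic Functions).** *There are $\vartheta\in(0,1)$ and $c>0$, depending only on $\Lambda$, with the following property. Let $\varphi$ be the characteristic function of a variable with $L^k$ norms at most $M_k$. If $K\ge2$ is an integer, $\omega_0>0$, and $|\varphi|\le\vartheta^{2K}$ on $[\omega_0,\omega_0+K]$, then $\omega_0\ge cS(K)$.*

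*Proof.* Put $a=\log_2\Lambda$, $L_k=\Lambda e^aM_k$, $A_k=L_1\cdots L_k$ and $A_0=1$. For $j\le N$ we have $M_N\le\Lambda(N/j)^aM_j$. Multiplying over $j\le k$ and using $N^k/k!\le e^N$ gives

$$
M_N^k\le e^{a(N-k)}A_k\qquad(k\le N). \tag{B.1}
$$

In particular, $|\varphi^{(k)}|\le M_k^k\le A_k$. Call a point $\omega$ *$q$-flat* if $|\varphi^{(k)}(\omega)|\le e^{k-q}A_k$ for all $k\ge0$. The inequality is automatic for $k\ge q$.

*Step 1: $\omega_0$ is $K$-flat.* Let $\vartheta=1/(72e^{2+2a})$, $N=2K$, and $l=\vartheta N/(eM_N)\le K$. On $[\omega_0,\omega_0+l]$, the Taylor polynomial of $\varphi$ at $\omega_0$ of degree $N-1$ is bounded by

$$
\vartheta^N+(lM_N)^N/N!\le2\vartheta^N.
$$

A polynomial of degree below $N$ that is bounded by one on $[0,1]$ is bounded by $(3+2\sqrt2)^N\le6^N$ on the unit circle, by Bernstein's ellipse inequality. Its coefficients are therefore at most $6^N$. For $k\le K$, using $k!\le N^k$ and (B.1), we obtain

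$$
|\varphi^{(k)}(\omega_0)|\le2(6\vartheta)^Nk!\,l^{-k}\le2\cdot6^N\vartheta^{N-k}(eM_N)^k\le(72e^{1+2a}\vartheta)^KA_k=e^{-K}A_k .
$$

*Step 2: flatness propagates.* Let $\omega$ be $q$-flat and $|s|\le1/(eL_q)$. For $k<q$, Taylor's formula with remainder of order $q-k$ gives

$$
|\varphi^{(k)}(\omega+s)|\le\sum_{j=0}^{q-k}\frac{|s|^j}{j!}e^{k+j-q}A_{k+j}\le e^{k-q}A_k\exp(e|s|L_q)\le e^{k-q+1}A_k .
$$

So $\omega+s$ is $(q-1)$-flat. The origin is not 1-flat, because $\varphi(0)=1$. Hence $\omega_0>\sum_{q=2}^K1/(eL_q)\ge cS(K)$. ∎

**Lemma B.2 (Stability).** *Let two structures satisfy Assumptions 1–5, and let their data distributions satisfy $d_{BL}(P,P')\le\zeta$. If $\zeta>0$ is below a sufficiently small constant, then*

$$
|\beta-\beta'|+|\lambda-\lambda'|\le C\zeta^c,\qquad|\delta-\delta'|+|\kappa-\kappa'|\le\frac{C}{S(\lceil\log(1/\zeta)\rceil)} .
$$

*Proof.* Primes refer to the second structure, and $\Delta\beta=\beta-\beta'$, and so on.

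*Step 1: localization.* Put $h=\zeta^{1/(\bar m+2)}$. For an assigned network $\mathbf w$ of positive probability, a set $J$ of its agents, and $t\in[0,1]$, let

$$
\chi=\mathbb 1\{\mathbf W_0=\mathbf w\}\prod_{j\in J}\big(1-|x_j-t|/h\big)_+,\qquad\mathbb E_\chi\psi=\frac{\mathbb E[\chi\psi]}{\mathbb E\chi}.
$$

The denominator is the same under both structures and is at least $ch^{\bar m}$. If the supremum norm and the Lipschitz constant of $\psi$ are at most $L$, then

$$
|\mathbb E_\chi\psi-\mathbb E_\chi'\psi|\le CL\zeta h^{-\bar m-1}=CLh. \tag{B.2}
$$

*Step 2: endogenous effects.* We show that

$$
|\Delta\beta|+|\Delta\lambda|\le Ch^{1/4}. \tag{B.3}
$$

There is nothing to prove under Assumption 5(i), so suppose that 5(ii) holds. Take $t=0$, and let $J$ be the whole group.

For singletons, $y_1=\varepsilon_1$ has some distribution $F_0$ under $\mathbb E_\chi$. For pairs, $\varepsilon_1$ and $\varepsilon_2$ are independent under $\mathbb E_\chi$, each with the same distribution $F_0$. By Assumption 4, $F_0$ has a bounded density and a bounded first absolute moment.

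Let $\ell(s)$ be $\log|s|$ with $|s|$ clipped to $[h^{1/2},h^{-1/2}]$. Its supremum norm and Lipschitz constant are at most $h^{-1/2}$. For any variable $V$ with bounded density and bounded $\mathbb E|V|$,

$$
\mathbb E\big|\ell(V)-\log|V|\big|\le Ch^{1/2}. \tag{B.4}
$$

Let $Q_\pm=\iint\log|s\pm s'|\,dF_0(s)\,dF_0(s')$. Apply (B.2) for singletons to each argument of $\ell(s\pm s')$ in turn, and use (B.4). This gives $|Q_\pm-Q_\pm'|\le Ch^{1/2}$.

For pairs, put $\rho=\mathbb E_\chi D\in[\eta,1-\eta]$. By (B.2), $|\rho-\rho'|\le Ch$. On the support of $\chi$,

$$
y_1\pm y_2=\frac{\varepsilon_1\pm\varepsilon_2}{1\mp b_D}+O(h).
$$

The fraction has a bounded density, as one sees by summing over the two values of $D$. Therefore

$$
\mathbb E_\chi\ell(y_1\pm y_2)=Q_\pm-G_\pm(b_0,b_1)+O(h^{1/2}),
$$

where $G_\pm(b_0,b_1)=(1-\rho)\log(1\mp b_0)+\rho\log(1\mp b_1)$. The same expansion holds for the second structure, in which $\rho'$ may be replaced by $\rho$. By (B.2),

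$$
|G_\pm(b_0,b_1)-G_\pm(b_0',b_1')|\le Ch^{1/2}. \tag{B.5}
$$

Use the coordinates $a=G_+$ and $\xi=\log(1-b_0)-\log(1-b_1)$. Since $\beta\ge0$, we have $\xi\ge0$. With $\phi(s)=\log(2-e^s)$,

$$
G_-=(1-\rho)\phi(a+\rho\xi)+\rho\,\phi(a-(1-\rho)\xi).
$$

On a fixed neighborhood of $[\log\eta,\log(2-\eta)]$, the first derivative of $\phi$ is bounded and its second derivative is at most $-c$. Thus $|\partial G_-/\partial a|\le C$ and $\partial G_-/\partial\xi\le-c\xi$.

By (B.5), $|a-a'|\le Ch^{1/2}$. For small $h$, the path from $(a',\xi')$ through $(a,\xi')$ to $(a,\xi)$ therefore keeps both arguments of $\phi$ in that neighborhood. Integrating along it gives $|\xi^2-\xi'^2|\le Ch^{1/2}$. As $\xi,\xi'\ge0$, we get $|\xi-\xi'|\le Ch^{1/4}$, and (B.3) follows.

*Step 3: contextual effects.* Put $u=h^{1/4}$. Choose $\mathbf w\ne\mathbf 0$ and an agent $i$ with an assigned peer. Let $J$ consist of all the other agents, and write $\mathbb E_t$ for the resulting $\mathbb E_\chi$. By Assumption 1, $\varepsilon_i$ has its unconditional distribution under $\mathbb E_t$. Let $\varphi$ and $\widetilde\varphi$ be its characteristic functions under the two structures.

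Let $U$ be the residual of agent $i$ in (1.1), evaluated at $\boldsymbol\theta'$. It is a Lipschitz function of $(\mathbf x,\mathbf y)$, and $\mathbb E_t'e^{\mathrm i\omega U}=\widetilde\varphi(\omega)$. Under the first structure, (B.3) shows that on the support of $\chi$,

$$
U=\varepsilon_i+(\Delta\kappa+\Delta\delta\,D_i)t+O\big(u(1+\|\mathbf y\|_\infty)\big).
$$

Apply (B.2) to the real and imaginary parts of $e^{\mathrm i\omega U}$, once at $t$ and once at $0$, and eliminate $\widetilde\varphi$. Since $\mathbb E_t\|\mathbf y\|_\infty\le C$, we obtain for all real $\omega$ and all $t\in[0,1]$ that

$$
\Big|\mathbb E_t\exp\{\mathrm i\omega(\varepsilon_i+(\Delta\kappa+\Delta\delta\,D_i)t)\}-\varphi(\omega)\Big|\le C(1+|\omega|)u. \tag{B.6}
$$

Put $\rho_t=\mathbb E_tD_i\in[\eta,1-\eta]$. Take $\omega=\sqrt u$ and expand both characteristic functions to first order. The remainders are $O(u)$, so

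$$
t\,|\Delta\kappa+\rho_t\Delta\delta|\le C\sqrt u. \tag{B.7}
$$

In particular, $|\Delta\kappa|\le|\Delta\delta|+C\sqrt u$. It remains to bound $\Delta\delta$, which we may assume is nonzero.

Let $\omega_0=2\pi/|\Delta\delta|$. For $\omega\ge\omega_0$, take $t=\omega_0/\omega$, so that $\exp(\mathrm i\omega t\,\Delta\delta\,D_i)=1$. Then (B.6) and (B.7) give

$$
|\varphi(\omega)|\,|e^{2\pi\mathrm i\rho_t}-1|\le C(1+\omega)\sqrt u .
$$

The second factor on the left is at least $2\sin(\pi\eta)$. Hence $|\varphi(\omega)|\le C(1+\omega)\sqrt u$ for all $\omega\ge\omega_0$.

Let $K=\lfloor c_1\log(1/\zeta)\rfloor$, with $c_1$ so small that $C(1+2K)\sqrt u\le\vartheta^{2K}$ for all small $\zeta$. If $\omega_0>K$, then $\omega_0>S(K)$. Otherwise Lemma B.1 gives $\omega_0\ge cS(K)$. In both cases $|\Delta\delta|\le C/S(K)$. Since $\sqrt u\le C/S(K)$, the same bound holds for $|\Delta\kappa|$. ∎

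The next lemma is a zero-free variant of Ingham's (1934) product.

**Lemma B.3 (Slowly Varying Densities).** *Let $K\in\mathbb N\cup\{\infty\}$ satisfy $S(K)<\infty$. There are an even density $f$ with $0<f\le1$ and a number $\Omega\le CS(K)$, with $C$ absolute, such that*

$$
|f^{(k)}(s)|\le\Omega^kf(s)\qquad(k\ge0,\ s\in\mathbb R), \tag{B.8}
$$

*and $\int|s|^kf(s)\,ds\le M_k^k$ for all positive integers $k\le K$. If $K<\infty$, then $f$ has mass at most $e^{-K}$ outside $[-M_K,M_K]$, and its normalized restriction $\bar f$ to that interval is bounded by 2 and satisfies Assumption 4.*

*Proof.* Let

$$
H(s)=\frac{6(s-\sin s)}{s^3}=3\int_0^1(1-w)^2\cos(ws)\,dw .
$$

This function is even and positive, $H(0)=1$, and $H(s)$ is comparable to $1/(1+s^2)$.

It is nonincreasing on $s>0$, because $H'(s)=6\{3\sin s-s(2+\cos s)\}/s^4\le0$. Indeed, $s-3\sin s/(2+\cos s)$ vanishes at zero and has derivative $(1-\cos s)^2/(2+\cos s)^2$.

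For $k\ge1$, the function $w^k(1-w)^2$ vanishes at both ends of $[0,1]$. Two integrations by parts give $|H^{(k)}(s)|\le Ck^2/(1+s^2)$. Hence $|H^{(k)}|\le C_0^kH$ for an absolute constant $C_0$, and $H(s)\ge e^{-C_0|s|}$.

For a large absolute constant $A$, put $a_j=A/M_j$ and $a_0=a_1$. Let $P_k(s)=\prod_{j=0}^kH(a_js)$. By Leibniz's rule, $P_K$ satisfies (B.8) with $\Omega=2C_0AS(K)$. For $K=\infty$ this follows by taking limits. The partial products decrease to a limit that is at least $e^{-\Omega|s|}$, and their derivatives of each order are uniformly bounded.

Let $V$ have density proportional to $P_K$. For $k\le K$, the ratio $P_K/P_k$ is nonincreasing in $|s|$, so

$$
\mathbb E|V|^k\le\frac{\int|s|^kP_k(s)\,ds}{\int P_k(s)\,ds}.
$$

Using $H(s)\le C/|s|$ in the factors $j=1,\dots,k$, the numerator is at most $(C/a_1)(CM_k/A)^k$. The denominator is at least $2/\{C_0(k+1)a_1\}$. We can therefore choose $A$ so that $\|V\|_k\le M_k/(2e)$ for all $k\le K$.

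Let $f$ be the density of $V$ plus an independent uniform variable on $[-1/2,1/2]$. Convolution preserves (B.8) and gives $f\le1$. The moment bounds follow from Minkowski's inequality and $M_k\ge1$. For finite $K$, the mass outside $[-M_K,M_K]$ is at most $\Pr(|V|>M_K/2)\le e^{-K}$, so $\bar f\le2$. Restriction does not increase absolute moments, and for $k>K$ the $L^k$ norm under $\bar f$ is at most $M_K\le M_k$. ∎

In the last two lemmas, $\mu=f^{\otimes m}$ is the density of a group's errors. For an invertible affine map $B$ of $\mathbb R^m$, the operator $T$ sends a density to its image under $B$. It is an isometry of $L^1$.

**Lemma B.4 (Exchange of Regimes).** *Fix $(\mathbf x,\mathbf W_0)$. Let two models be given by $R_D\mathbf y=\boldsymbol\varepsilon$ and $R_D'\mathbf y=\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon\sim\mu$ and invertible affine maps such that $R_1'R_1^{-1}=B$ and $R_0'R_0^{-1}=B^{-1}$. Let $\Pr(D=1\mid\boldsymbol\varepsilon)$ be $q(\boldsymbol\varepsilon)$ in the first model and $1-q(\boldsymbol\varepsilon)$ in the second. Then the total variation distance between the two distributions of $(D,\mathbf y)$ is*

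$$
\|q\mu+T(q\mu)-\mu\|_1. \tag{B.9}
$$

*Proof.* The map $(D,\mathbf y)\mapsto(D,R_D'\mathbf y)$ is a bijection. In the first model, its image has subdensities $T(q\mu)$ on $D=1$ and $T^{-1}((1-q)\mu)$ on $D=0$. In the second, they are $(1-q)\mu$ and $q\mu$. Both differences have $L^1$ norm (B.9), and the total variation distance is half their sum. ∎

Making (B.9) small amounts to inverting $I+T$ while preserving positivity. Series inversions of two-point shift operators also appear in the mixture literature (Bordes, Mottelet and Vandekerkhove, 2006).

**Lemma B.5 (Link Probabilities).** *Let $f$ be as in Lemma B.3.*

*(a) If $B$ is the translation by $\mathbf v$ and $\Omega\|\mathbf v\|_1\le1/4$, some $q$ with values in $[1/3,2/3]$ makes (B.9) zero.*

*(b) Let $M_k\equiv1$ and $K<\infty$. There is $c>0$, depending only on $\bar m$, such that if $B$ is linear and $\|B-\mathbf I\|_\infty\le c/K$, some $q$ with values in $[1/3,2/3]$ makes (B.9) at most $(2\bar m+1)e^{-K}$.*

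*Proof.* Put $\mathcal D=(I-T)/2$ and $\nu_N=\frac12\sum_{k<N}\mathcal D^k\mu$. Then

$$
(I+T)\nu_N=\mu-\mathcal D^N\mu. \tag{B.10}
$$

At any point where $|\mathcal D^k\mu|\le4^{-k}\mu$ for all $k<N$, we have $\nu_N/\mu\in[1/3,2/3]$. If $g$ is a smooth function with $g(j)=(T^j\mu)(\boldsymbol\varepsilon)$ for integers $j\ge0$, the usual bound on finite differences gives

$$
|\mathcal D^k\mu(\boldsymbol\varepsilon)|\le2^{-k}\max_{[0,k]}|g^{(k)}|. \tag{B.11}
$$

(a) Take $g(z)=\mu(\boldsymbol\varepsilon-z\mathbf v)$. By (B.8), $|g^{(k)}|\le4^{-k}g$, and so $g(z)\le e^{z/4}g(0)$ for $z\ge0$. Since $e^{1/4}<2$, (B.11) gives $|\mathcal D^k\mu|\le4^{-k}\mu$ everywhere, for all $k$. Let $N\to\infty$ in (B.10) and take $q=\nu_\infty/\mu$.

(b) Write $B=e^{\mathbf L}$ with $\|\mathbf L\|_\infty\le a/K$, where $a=2c\le1/2$. By (B.8), $f$ extends to an entire function with $|f(s+z)|\le e^{\Omega|z|}f(s)$ for real $s$, and here $\Omega\le CK$. Take

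$$
g(z)=e^{-z\operatorname{tr}\mathbf L}\mu(e^{-z\mathbf L}\boldsymbol\varepsilon).
$$

For $\|\boldsymbol\varepsilon\|_\infty\le3$ and $|z|\le K/a$, we have $\|e^{-z\mathbf L}\boldsymbol\varepsilon-\boldsymbol\varepsilon\|_1\le Ca|z|/K$. Therefore $|g(z)|\le e^{C_1a|z|}g(0)$, where $C_1$ depends only on $\bar m$.

For $1\le k\le K$, apply Cauchy's estimate on circles of radius $k/(2a)$ centered in $[0,k]$. These circles lie in $|z|\le k/a$, so

$$
\max_{[0,k]}|g^{(k)}|\le k!\,(2a/k)^ke^{C_1k}g(0)\le(2ae^{C_1})^kg(0).
$$

For small $c$, (B.11) now gives $|\mathcal D^k\mu|\le4^{-k}\mu$ on $[-3,3]^m$ for all $k\le K$. Let $q=\nu_K/\mu$ on this cube and $q=1/2$ elsewhere.

For small $c$, the map $B^{-1}$ sends $[-2,2]^m$ into $[-3,3]^m$. By (B.10), the cube $[-2,2]^m$ therefore contributes at most $4^{-K}$ to (B.9). Also, $B$ sends $[-1,1]^m$ into $[-2,2]^m$. The complement of $[-2,2]^m$ thus contributes at most twice the mass of $\mu$ outside $[-1,1]^m$, that is, at most $2\bar me^{-K}$. ∎

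## References

Bang, T. 1953. "The Theory of Metric Spaces Applied to Infinitely Differentiable Functions." *Mathematica Scandinavica* 1.

Bordes, L., S. Mottelet, and P. Vandekerkhove. 2006. "Semiparametric Estimation of a Two-Component Mixture Model." *Annals of Statistics* 34.

Bramoullé, Y., H. Djebbari, and B. Fortin. 2009. "Identification of Peer Effects through Social Networks." *Journal of Econometrics* 150.

Carrell, S. E., B. I. Sacerdote, and J. E. West. 2013. "From Natural Variation to Optimal Policy? The Importance of Endogenous Peer Group Formation." *Econometrica* 81.

Chamberlain, G. 1986. "Asymptotic Efficiency in Semi-Parametric Models with Censoring." *Journal of Econometrics* 32.

Chan, T. J., J. Estrada, K. Huynh, D. Jacho-Chávez, C. T. Lam, and L. Sánchez-Aragón. 2026. "Estimating Social Effects with Randomized and Observational Network Data." arXiv:2608.01405.

Conley, T. G., C. B. Hansen, and P. E. Rossi. 2012. "Plausibly Exogenous." *Review of Economics and Statistics* 94.

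D'Haultfœuille, X., and A. Maurel. 2013. "Another Look at the Identification at Infinity of Sample Selection Models." *Econometric Theory* 29.

Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel. 2016. "Identification and Estimation of Semiparametric Two-Step Models." *Quantitative Economics* 7.

Gaillac, C., and E. Gautier. 2022. "Adaptive Estimation in the Linear Random Coefficients Model When Regressors Have Limited Variation." *Bernoulli* 28.

Gao, M. 2024. "Endogenous Interference in Randomized Experiments." arXiv:2412.02183.

Gassiat, É., S. Le Corff, and L. Lehéricy. 2022. "Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals." *Annals of Statistics* 50.

Goldsmith-Pinkham, P., and G. W. Imbens. 2013. "Social Networks and the Identification of Peer Effects." *Journal of Business and Economic Statistics* 31.

Graham, B. S. 2008. "Identifying Social Interactions through Conditional Variance Restrictions." *Econometrica* 76.

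Hayes, A., and K. Levin. 2024. "Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap." arXiv:2410.10772.

Honoré, B. E., and L. Hu. 2020. "Selection without Exclusion." *Econometrica* 88.

Ingham, A. E. 1934. "A Note on Fourier Transforms." *Journal of the London Mathematical Society* 9.

Jochmans, K. 2023. "Peer Effects and Endogenous Social Interactions." *Journal of Econometrics* 235.

Johnsson, I., and H. R. Moon. 2021. "Estimation of Peer Effects in Endogenous Social Networks: Control Function Approach." *Review of Economics and Statistics* 103.

Lewbel, A. 2012. "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models." *Journal of Business and Economic Statistics* 30.

Manski, C. F. 1993. "Identification of Endogenous Social Effects: The Reflection Problem." *Review of Economic Studies* 60.

Masten, M. A. 2018. "Random Coefficients on Endogenous Variables in Simultaneous Equations Models." *Review of Economic Studies* 85.

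Nazarov, F., M. Sodin, and A. Volberg. 2004. "Lower Bounds for Quasianalytic Functions, I. How to Control Smooth Functions." *Mathematica Scandinavica* 95.
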